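# A short proof of the Jaddar–Jabri optimality condition for quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_0$ minimize a lower semicontinuous quasiconvex function $f$ on a convex subset $C$ of a Banach space. Assume that $\{f<f(x_0)\}$ is open and that the Clarke–Rockafellar subdifferential $\partial f(x_0)$ is nonempty and $w^*$-compact. We prove the condition $0\in\partial f(x_0)+N(C;x_0)$ of Jaddar and Jabri using one convex combination and one application of the Hahn–Banach theorem. No description of normal cones to level sets is needed, and their assumption on critical points near $x_0$ is not used.

2020 *Mathematics Subject Classification.* 90C46, 49J52, 26B25.

*Key words and phrases.* Quasiconvex function, optimality condition, Clarke–Rockafellar subdifferential, Hahn–Banach theorem.

## 1. Introduction

Let $C$ be a convex subset of a real Banach space $X$, and let $f\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.). This note concerns the problem

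$$(\mathcal P)\qquad \text{minimize } f(x)\ \text{ subject to } x\in C.$$

For locally Lipschitz $f$, a solution $x_0$ satisfies $0\in\partial f(x_0)+N(C;x_0)$; see Clarke [2]. Rockafellar's sum rule [7] extends this to directionally Lipschitzian functions under a qualification condition. In [4, Theorem 2.1], Jaddar and Jabri obtained the same inclusion for quasiconvex $f$, under hypotheses recalled in Section 2. Their proof rests on a formula of Hassouni and Jaddar [3] for the normal cone to a level set. Optimality conditions for quasiconvex problems in terms of other subdifferentials are given by Linh and Penot [5] and by Caro, Correa and Hantoute [1].

Can the theorem of [4] be reached without a sum rule or a normal cone formula? We show that it can. Place the solution at the origin and let $S=\{f<f(0)\}$. The cone generated by $C-S$ is open and misses $S$. Hence some subgradient is nonnegative on this cone, and that subgradient is the required one.

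The rest of this section fixes the notation. Section 2 contains the theorem, its proof, and the multiplier rule for an inequality constraint.

We write $X^*$ for the dual of $X$, $B_r(x)$ for an open ball and $Cl$ for the closure. By a *convex cone* we mean a set $K$ with $K+K\subset K$ and $tK=K$ for all $t>0$. It need not contain $0$. The function $f$ is *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $z\in[x,y]$. In that case the sets $\{f<\lambda\}$ are convex. The normal cone to $C$ at $x_0\in C$ is

$$N(C;x_0)=\{x^*\in X^*;\ \langle x^*,c-x_0\rangle\le0\ \text{ for all } c\in C\}.$$

If $f(x)$ is finite, the Clarke–Rockafellar derivative and subdifferential at $x$ are

$$f^{\nearrow}(x;v)=\sup_{\varepsilon>0}\ \limsup_{y\to_f x,\ t\searrow0}\ \inf_{u\in B_\varepsilon(v)}\frac{f(y+tu)-f(y)}{t}, \tag{1.1}$$

$$\partial f(x)=\{x^*\in X^*;\ \langle x^*,v\rangle\le f^{\nearrow}(x;v)\ \text{ for all } v\in X\}.$$

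Here $y\to_f x$ stands for $(y,f(y))\to(x,f(x))$, with $y=x$ allowed as usual. If $f(x)=+\infty$, then $\partial f(x)=\varnothing$.

Apart from the Hahn–Banach theorem, the proof uses only the basic duality between these two objects, which holds for every l.s.c. function ([8, Theorem 4]; see also [2, Section 2.9]): if $\partial f(x)\neq\varnothing$, then

$$f^{\nearrow}(x;v)=\sup\{\langle x^*,v\rangle;\ x^*\in\partial f(x)\}\qquad\text{for all } v\in X. \tag{1.2}$$

## 2. Minimization of a quasiconvex function on a convex set

**Theorem 2.1.** *Let $X$ be a Banach space, $C\subset X$ a convex set and $f\colon X\to\mathbb R\cup\{+\infty\}$ a l.s.c. quasiconvex function. Let $x_0$ be a solution of $(\mathcal P)$, and assume that*

(i) *the set $S=\{x\in X;\ f(x)<f(x_0)\}$ is open;*

(ii) *$\partial f(x_0)$ is nonempty and $w^*$-compact.*

*Then*

$$0\in\partial f(x_0)+N(C;x_0). \tag{2.1}$$

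This contains [4, Theorem 2.1], which assumes in addition that $C$ is closed, that $S\ne\varnothing$, and that $0\notin\partial f(x)$ for all $x$ near $x_0$ with $f(x)=f(x_0)$.

We first prove Fermat's rule on an open cone. It does not involve quasiconvexity.

**Lemma 2.1.** *Let $f$ be a l.s.c. function satisfying* (ii), *and let $K$ be a nonempty open convex cone such that $f(x_0+u)\ge f(x_0)$ for all $u\in K$. Then some $x^*\in\partial f(x_0)$ is nonnegative on $K$.*

*Proof.* By (ii) and (1.2), $p=f^{\nearrow}(x_0;\cdot)$ is finite and sublinear. For $v\in K$, taking $B_\varepsilon(v)\subset K$ and $y=x_0$ in (1.1) gives $p(v)\ge0$. Put

$$q(x)=\inf_{v\in K}p(x+v),\qquad x\in X.$$

For $v\in K$ we have $-p(-x)\le p(x+v)\le p(x)+p(v)$. Since $v$ may be scaled towards $0$, it follows that $q$ is finite and $q\le p$. Since $K$ is a convex cone, $q$ is sublinear.

By the Hahn–Banach theorem there is a linear functional $x^*\le q$. For $v\in K$ we get $\langle x^*,-v\rangle\le q(-v)\le p(0)=0$. Thus $x^*$ is nonnegative on the nonempty open set $K$, and in particular it is continuous. As $x^*\le p$, it belongs to $\partial f(x_0)$. □

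*Proof of Theorem 2.1.* Translate so that $x_0=0$. If $0\notin Cl(S)$, then $0$ is a local minimum of $f$. Taking $y=0$ in (1.1) then gives $0\in\partial f(0)$, and (2.1) holds.

Suppose that $0\in Cl(S)$. Since $C$ and $S$ are convex and $S$ is open,

$$K=\{t(c-s);\ t>0,\ c\in C,\ s\in S\}$$

is a nonempty open convex cone. It does not meet $S$. Indeed, if $s'=t(c-s)$ were in $S$, the point

$$\frac{s'+ts}{1+t}=\frac{0+tc}{1+t} \tag{2.2}$$

would lie in both $S$ and $C$, contrary to the minimality of $0$.

So $f\ge f(0)$ on $K$, and Lemma 2.1 gives $x^*\in\partial f(0)$ with $\langle x^*,c-s\rangle\ge0$ for all $c\in C$ and $s\in S$. Letting $s\to0$, we obtain $-x^*\in N(C;0)$. □

The proof in [4] also starts from $C\cap S=\varnothing$ and uses $x_0\in Cl(S)$. It separates $C$ from $S$ near $x_0$, and must then show that the separating functional is a multiple of a subgradient. This takes three further steps:

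1. identifying $Cl(S)$ with $\{f\le f(x_0)\}$ near $x_0$;
2. invoking the formula $N(\{f\le f(x_0)\};x_0)=Cl(\mathbb R^+\partial f(x_0))$ from [3];
3. removing the closure by a second separation and a compactness argument.

Identity (2.2) makes all three unnecessary, because it lets us construct the separating functional as a subgradient from the start. The other devices used above are classical. Passing to $C-S$ is the usual first step in separating two convex sets, and the auxiliary functional $q$ comes from the standard proof of the Mazur–Orlicz theorem [6]; see [9, Section 1].

The multiplier rule [4, Corollary 2.1] follows by applying the same lemma to a half-space.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, let $C=\{x\in X;\ g(x)\le0\}$, where $g$ is l.s.c. and quasiconvex and $g(x_0)=0$. Suppose that $\partial g(x_0)$ is nonempty, $w^*$-compact and does not contain $0$. Then*

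$$0\in\partial f(x_0)+\lambda\,\partial g(x_0)$$

*for some $\lambda\ge0$. If $0\notin\partial f(x_0)$, then $\lambda>0$.*

*Proof.* Theorem 2.1 gives $x^*\in\partial f(x_0)$ that is nonnegative on $C-x_0$. If $x^*=0$, take $\lambda=0$. Otherwise let $K=\{u\in X;\ \langle x^*,u\rangle<0\}$. Then $x_0+K$ misses $C$, so $g>0=g(x_0)$ on $x_0+K$. By Lemma 2.1, some $y^*\in\partial g(x_0)$ is nonnegative on $K$, hence on $Cl(K)$. It therefore vanishes on $\ker x^*$, and $y^*=-\mu x^*$ with $\mu\ge0$. Since $y^*\neq0$, we have $\mu>0$, and we take $\lambda=1/\mu$. □

Neither the openness in (i) nor the compactness in (ii) can be deleted from Theorem 2.1. In both examples below, $x_0=0$ solves $(\mathcal P)$ and $f$ is l.s.c. and convex, so $\partial f$ is the subdifferential of convex analysis.

*Openness.* In $\ell^2$, let $f(x)=x_1$ if $|x_n|\le4^{-n}$ for all $n\ge1$, and $f(x)=+\infty$ otherwise. Let $C=\mathbb Rw$ with $w=(2^{-n})_{n\ge1}$. This line meets the domain of $f$ only at $0$. We have $\partial f(0)=\{e_1\}$ and $N(C;0)=w^\perp$, so (ii) holds and (2.1) fails.

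*Compactness.* In $\mathbb R^2$, let $f(a,b)=-\sqrt{ab}$ if $a,b\ge0$, and $f(a,b)=+\infty$ otherwise. Let $C=\mathbb R\times\{0\}$. Then $S$ is the open positive quadrant and $(-\tfrac12,-\tfrac12)\in\partial f(0)$. No element of $\partial f(0)$ has first coordinate $0$, so (2.1) fails.
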